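\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{Throughput Beyond Saturation: A Sharp Threshold for Many-Stage Exponential Backoff with Single-Packet Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random-access network can carry more than its saturation throughput for a while, but it may never recover from its first period of congestion. Zhang, Liew and Chen asked whether small buffers or input regulation can make such a load safe. We answer this question, without the decoupling approximation, for $N$ stations with equal slot lengths, multi-packet reception and memoryless exponential backoff whose largest mean window is $\omega N$. We let $N$, and then the number of backoff stages, tend to infinity. The usual saturation throughput then tends to zero.

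Let $S(G)$ be the throughput at Poisson attempt rate $G$, and let $\Lambda(b)=\max_{G\ge b}S(G)$. With single-packet buffers, the stationary throughput tends to the offered load $\lambda$ if $\lambda<\Lambda(1/\omega)$, and to zero if $\lambda>\Lambda(1/\omega)$. Every load below the peak of $S$ is therefore safe when $\omega\ge1$, whatever the backoff factor. With buffers of $B$ packets, the throughput tends to zero if $\lambda>\Lambda(B/\omega)$; we do not prove a matching lower bound for $B\ge2$. Finally, an input regulator that uses dummy packets carries every load below $\Lambda(1/\omega)$ without loss and with all delay moments finite.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Summary of Contributions}
The throughput curve of a wireless LAN often rises above the saturation throughput and then falls back to it. Zhang, Liew and Chen \cite{ZLC} argued that this pre-saturation peak is unsafe. Sooner or later all queues fill, and a network loaded above its saturation throughput then stays congested. They therefore capped their bounded-delay throughputs at the saturation throughput. They closed by asking for mechanisms that remove the cap, and suggested small buffers and input regulation.

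The usual fixed-point analysis cannot settle this question. Even with single-packet buffers it has both a light and a congested solution, and it does not say where the network spends its time. We study the stationary distribution of the coupled network instead. Under the assumptions of Section I-C, our contributions are as follows.

\begin{itemize}
\item We determine the safe throughput with single-packet buffers exactly. It equals the largest saturation throughput of any \emph{fixed} window not exceeding the maximum window. Below this load almost every packet is delivered, and above it almost none is.

\item The threshold does not depend on the backoff factor. It is the full peak of the throughput curve once the largest mean window is at least $N$, although the saturation throughput of the same protocol tends to zero.

\item Small buffers are necessary. With buffers of $B$ packets, the safe throughput is at most the single-packet threshold for a maximum window $B$ times smaller.

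\item With an input regulator and dummy packets, the single-packet threshold is attained with unlimited queues, no loss, and finite delay moments of every order.
\end{itemize}

\subsection{Related Work}
Non-saturated versions of Bianchi's model \cite{Bianchi} with small buffers exhibit the pre-saturation peak \cite{Duffy,Malone}. Lee and Dai \cite{LeeDai} studied the desired and undesired operating points of buffered ALOHA with exponential backoff (EB). Cano and Malone \cite{Cano} explained high throughput above saturation as a long transient. They proposed a random pause after each success to preserve it, and tested this by simulation. Our regulator is of that kind. These studies use decoupled models or simulation.

Bistability of single-buffer ALOHA with a fixed retransmission probability was analyzed by Kleinrock and Lam \cite{KL}. Mean-field limits are treated in \cite{BLB,Cho}, which show that a fixed point need not describe the stationary regime. With infinitely many stations, binary EB is unstable at every load \cite{Aldous}, and so is every backoff protocol \cite{GL}. Finite populations with unlimited queues are studied in \cite{HLR}, and recurrence and metastability of the backoff stages in \cite{CMB}. We know of no earlier result that locates the stationary transition of multi-stage EB with finite buffers.

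Three ideas in our proofs are borrowed. Aldous \cite{Aldous} showed how packets of many different ages sustain a jam. Comparing the costs of rare transitions is the method of Freidlin and Wentzell \cite{FW}. Lemma \ref{l:steer} is guided by Hirsch's principle that monotone systems generically converge \cite{Smith}, although our system is not monotone and we need estimates uniform in its dimension.

\subsection{Assumptions}
All slots have equal length, as in the ALOHA-like system of \cite{ZLC}. Backoff times are geometric, there is a maximum window, and there is no retry limit. The largest mean window is proportional to $N$. We first let $N\to\infty$ and then let the number of stages grow, so that the initial window is large but small compared with $N$. We assume no independence between the states of different stations.

\subsection{Organization}
Section II defines the model, and Section III states the results. Section IV proves recovery below the threshold, and Section V proves collapse above it. Section VI discusses examples and limitations, and Section VII concludes.

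\section{Exponential Backoff and Saturation Throughput}
Each of $N$ stations holds at most $B$ packets, including its head-of-line (HOL) packet. In each slot it receives a packet with probability $\lambda/N$, where $\lambda>0$. The packet is lost if the buffer was full at the start of the slot. A HOL packet in stage $j\in\{0,\dots,m\}$ is transmitted with probability $1/W_j$, where
\[
W_j=r^jW_0,\qquad W_m=\omega N,\qquad r>1 .
\]
All random choices are independent. If at most $M$ stations transmit, their packets are delivered. Otherwise each transmitted packet moves from its stage $j$ to $\min(j+1,m)$. Every new HOL packet starts in stage $0$.

This is a finite Markov chain that can reach the empty state from every state. Let $\Theta_{N,m}$ be its stationary mean number of deliveries per slot. The parameters $M,r,\omega,B,\lambda$ are fixed, and we write
\[
b=B/\omega,\qquad w=W_0/N=\omega r^{-m}.
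\]

Let $G$ be the sum of the current transmission probabilities. For large $N$, the success probability of an attempt and the mean number of deliveries in the slot are
\[
q(G)=e^{-G}\sum_{i<M}\frac{G^i}{i!},\qquad S(G)=Gq(G).
\]
Put $p=1-q$ and $\chi=-q'/q$. The function $\chi$ is nondecreasing and tends to $1$. Hence $q\ge e^{-G}$, the function $1/q$ is convex, and $S$ has a single peak $S^*=S(G^*)$, where $G^*\chi(G^*)=1$. In particular $G^*\ge1$.

In the fixed-point model, stage $j<m$ has attempt rate $Gqp^j$ and stage $m$ has attempt rate $Gp^m$. The backlogged fraction of stations is thus $\omega G\,\Pi_m(G)$, where
\[
\Pi_m(G)=p^m+q\sum_{j<m}r^{j-m}p^j .
\]
The saturation throughput is $S_s=S(G_s)$, where $\omega G_s\Pi_m(G_s)=1$. As $m\to\infty$, $\Pi_m\to0$ uniformly on bounded sets. Therefore $G_s\to\infty$ and $S_s\to0$.

\section{System Operation With Finite Buffers}
\subsection{Safe throughput}
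Define
\[
\Lambda(b)=\max_{G\ge b}S(G)=S\big(\max(G^*,b)\big).
\]

\begin{theorem}\label{t:safe}
Let $B=1$ and $\lambda<\Lambda(1/\omega)$. There are constants $C$ and $\rho<1$ such that, for all sufficiently large $m$,
\[
\liminf_{N\to\infty}\Theta_{N,m}\ge\lambda-C\rho^m .
\]
\end{theorem}

\begin{theorem}\label{t:collapse}
Let $B\ge1$ and $\lambda>\Lambda(B/\omega)$. Then
\[
\lim_{m\to\infty}\limsup_{N\to\infty}\Theta_{N,m}=0 .
\]
\end{theorem}

The proofs are given in Sections IV and V.

\begin{remark}
For $B=1$, the fixed-point equation is $S(G)=\lambda(1-\omega G\Pi_m(G))$. Compare its two sides at $0$, at $G^*$, at a large constant and at infinity. For large $m$ it has at least three roots whenever $\lambda<S^*$, whatever $\omega$ is. Light and congested solutions thus coexist both at safe loads and at loads where the network collapses.
\end{remark}

\subsection{Lossless operation with finite delay moments}
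Give each station an unlimited queue in front of a single-packet buffer. In each slot in which that buffer is empty, a regulator fires with probability $\nu/N$. It then moves the oldest queued packet into the buffer, or inserts a dummy packet if the queue is empty.

\begin{corollary}\label{c:reg}
Let $\lambda<\nu<\Lambda(1/\omega)$. For all sufficiently large $m$, and then all sufficiently large $N$, the regulated network is stable and its stationary packet delay has finite moments of every order.
\end{corollary}
\begin{IEEEproof}
The buffers evolve as the chain with $B=1$ and load $\nu$, regardless of the queues. By symmetry and Theorem \ref{t:safe}, each regulator fires at a stationary rate greater than $\lambda/N$. Each queue is therefore a reflected walk with negative drift and bounded increments, driven by a finite Markov chain. It is stable, and its length has an exponential tail. From any state, the times to the next firing and the next delivery at a given station also have exponential tails. The delay therefore has all moments.
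\end{IEEEproof}

\subsection{Operating points during recovery}
The threshold has a simple heuristic meaning. A long jam leaves every station full and in stage $m$. Suppose that a fraction $x$ of the stations has since emptied. These bring new packets at rate $\lambda x$. The others attempt at total rate $(1-x)/\omega$, and each of their successes releases $B$ packets. The channel keeps up only if
\[
S(G)=\lambda x+b(1-x)q(G).
\]
To recover, the network needs such an operating point for \emph{every} $x\in[0,1]$. The following lemma, proved in Appendix A, says when it has one.

\begin{lemma}\label{l:op}
(a) If $\lambda<\Lambda(b)$, there are $\delta\in(0,1)$ and a continuously differentiable function $\hat G(x)$ on $[0,1]$ with
\begin{align}
\chi(\hat G)\big(\hat G-b(1-x)\big)&=1+\delta,\label{e:op1}\\
b(1-x)+\lambda x/q(\hat G)&\le \hat G-2\delta.\label{e:op2}
\end{align}
(b) If $\lambda>\Lambda(b)$, there are $x^\circ\in(0,1)$ and $c^\circ>0$ with
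\begin{equation}\label{e:op3}
\lambda x^\circ+b(1-x^\circ)q(G)-S(G)\ge c^\circ\quad\forall G\ge0 .
\end{equation}
\end{lemma}

Below, $c$ and $C$ denote positive constants that may change from line to line. Constants never depend on $m$ or $N$. We always take $m$ sufficiently large, and $o(1)$ refers to $m\to\infty$.

\section{Recovery Analysis}
In this section $B=1$ and $\lambda<\Lambda(b)$. We show that reaching the light operating point from any state is far more likely than leaving it.

\subsection{Fluid equations}
Measure time in units of $W_0$ slots. Let $f_j$ be the number of stations in stage $j$, divided by $W_j$. Then $G=\sum_jf_j$, the empty fraction is $x=1-w\sum_jr^jf_j$, and $f_m\le b(1-x)$. With $p=p(G)$, $q=q(G)$ and inflow $a$, the fluid equations are
\begin{equation}\label{e:ode}
\begin{aligned}
f_0'&=a-f_0,\\
r^jf_j'&=pf_{j-1}-f_j\quad(0<j<m),\\
r^mf_m'&=pf_{m-1}-qf_m .
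\end{aligned}
\end{equation}
They imply $x'=w(S(G)-a)$.

Write $\alpha=\lambda x$. The \emph{free} solution has $a=\alpha$. A \emph{steered} solution has $a=u\alpha$, where $u(t)\in[\frac12,2]$ is piecewise continuous and equals $1$ outside a bounded interval. Its \emph{cost} is $\int(u-1)^2\alpha\,dt$. Steering is not part of the protocol. It describes a fluctuation of the arrivals. A \emph{path} is a steered solution that stays in the state space for all $t\in\mathbb R$. Switching off the steering at any time gives another path.

If $a(t)$ is prescribed, each right-hand side in \eqref{e:ode} is nondecreasing in the other coordinates. By Kamke's comparison theorem \cite{Smith}, a larger inflow then gives a larger solution, and a supersolution dominates the solution with the same initial state.

Let $E_i$ be independent exponential variables with means $r^i$. For $j<m$, put $\tau_i=E_i+\dots+E_j$, so that $\E\tau_0\le Cr^j$. Integrating \eqref{e:ode} along a path gives
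\begin{equation}\label{e:rep}
f_j(t)=\E\Big[a(t-\tau_0)\prod_{i=1}^jp(t-\tau_i)\Big],
\end{equation}
where $p(t)$ means $p(G(t))$.

We have $|\alpha'|\le Cw$ and $\alpha'\ge-2\lambda w\alpha$. Thus $\alpha(t-\tau)\le\min(\lambda,\alpha(t)e^{2\lambda w\tau})$. Choose a constant $d\ge1$ such that $\E e^{2\lambda w\tau_0}\le2$ for $j\le m-d$. Choose $\kappa\in(0,1)$ such that $\E e^{2\kappa\lambda w\tau_0}\le2$ for all $j<m$. Then \eqref{e:rep} yields
\begin{equation}\label{e:apr}
f_j\le4\alpha\ \ (j\le m-d),\qquad f_j\le C\alpha^\kappa\ \ (j<m).
\end{equation}

\subsection{States that recover without steering}
Let $v_j(x)=\lambda x\,p(\hat G(x))^j$, and define
\[
\mathcal T=\Big\{f:\ \sum_{j<m}(f_j-v_j(x))_+\le\delta\Big\}.
\]
Call a state \emph{recovering} if its free solution meets $\mathcal T$.

\begin{lemma}\label{l:trap}
A free solution that starts in $\mathcal T$ satisfies $G<\hat G(x)$ at all later times.
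\end{lemma}
\begin{IEEEproof}
By \eqref{e:op2}, the inequality holds initially. Fix $\beta$ with $\max_xp(\hat G(x))<\beta<1$. Then $|dv_j/dt|\le Cw\beta^j$. While $G\le\hat G(x)$, the excesses $e_j=(f_j-v_j)_+$ satisfy
\[
e_j'\le r^{-j}(\beta e_{j-1}-e_j)+Cw\beta^j,\qquad e_{-1}=0 .
\]
A constant supersolution is $\bar e_j=C'w(r\beta)^j$, and $\sum_{j<m}\bar e_j=o(1)$. Summing the inequalities shows that $\sum_j(e_j-\bar e_j)_+$ is nonincreasing. Hence $\sum_je_j\le\delta+o(1)$. By \eqref{e:op2}, $G\le\hat G(x)-\delta+o(1)$, so $G$ never reaches $\hat G(x)$.
\end{IEEEproof}

\begin{lemma}\label{l:low}
There is a constant $\alpha_0>0$ such that a state on a path is recovering if $\alpha\le\alpha_0$ and $G\le\frac12\ln(1/\alpha)$.
\end{lemma}
\begin{IEEEproof}
Let $\alpha$ denote the value at time $0$, and run freely until $t_1=\alpha/w$. The inflow stays below $C\alpha$. Given $p(t)$, the equations are linear. Split $f$ into an old part, due to the initial state, and a new part, due to the inflow.

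The sum of the old part is nonincreasing. While $G\le G(0)+1$, we have $q\ge\sqrt\alpha/e$, so the new part sums to at most $C\sqrt\alpha<1$. Thus $G\le G(0)+1$ until $t_1$.

At $t_1$, the old part in stage $j\le m-d$ is at most
\[
4\alpha\Pr\{\tau_0>t_1\}\le4\alpha\min(1,Cr^{j-m}/\alpha).
\]
Using \eqref{e:apr} for the remaining stages,
\[
\sum_{j<m}f_j(t_1)\le C\big(\sqrt\alpha+\alpha\ln(1/\alpha)+\alpha^\kappa\big).
\]
This is at most $\delta$ if $\alpha_0$ is small.
\end{IEEEproof}

\begin{lemma}\label{l:drain}
For every constant $A$, a state on a path is recovering if $\alpha\le A(\ln m)/m$.
\end{lemma}
\begin{IEEEproof}
Run freely, and suppose that $\mathcal T$ is never met. Put $n=m-d$ and $X=\alpha+\lambda w\sum_{j\le n}r^jf_j$. By \eqref{e:apr} and \eqref{e:ode},
\begin{equation}\label{e:X}
\alpha\le X\le C\alpha,\qquad X'=\lambda w\Big(q\sum_{j>n}f_j-pf_n\Big).
\end{equation}
Also $\sum_{j>n}f_j\le C$. Let $\sigma_i=E_0+\dots+E_i$. Choose a constant $D$ such that the event $\mathcal E=\{\sigma_n\le(D-1)/w\}$ has probability at least $\frac12$, and let $I=[0,D/w]$.

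While $X\le2X(0)$ in $I$, Lemma \ref{l:low} gives $G\ge\frac13\ln m$. Integrating $\alpha'=\lambda w(qG-\alpha)$ then gives
\begin{equation}\label{e:intq}
w\int q\,dt\le CX(0)/\ln m\le C/m .
\end{equation}
By \eqref{e:X}, $X\le(1+C/\ln m)X(0)$. These bounds therefore hold on all of $I$.

Let $s$ be uniform on $[0,1/w]$. Following the packets admitted at time $s$, we get
\[
w\int_Ipf_n\,dt\ge\E\Big[\alpha(s)\mathbf 1_{\mathcal E}\prod_{i=0}^np(s+\sigma_i)\Big].
\]
Here $\alpha(s)\ge e^{-\lambda}\alpha(0)$ and $p\ge e^{-2q}$. By \eqref{e:intq}, $\E[\mathbf 1_{\mathcal E}\sum_iq(s+\sigma_i)]\le C$. Jensen's inequality, conditional on $\mathcal E$, bounds the right side below by $cX(0)$. Hence
\[
X(D/w)\le(1-c+C/\ln m)X(0).
\]
The argument repeats with the same constants, so $\alpha\to0$. By \eqref{e:apr} the solution then meets $\mathcal T$, a contradiction.
\end{IEEEproof}

The next lemma shows that sufficiently severe congestion also leads to recovery. For a large constant $A_1$, put
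\[
\ell(\alpha)=\ln(e+1/\alpha),\quad \gamma=A_1\ell,\quad J=\lceil100\gamma/\alpha\rceil .
\]
Since $q(G)\le Ce^{-G/2}$, we can choose $A_1$ so that, for $0<\alpha\le\lambda$,
\begin{equation}\label{e:gam}
G\ge\gamma\ \Longrightarrow\ S(G)\le\alpha/2\ \text{ and }\ Jq(G)\le1/2 .
\end{equation}
If $\alpha\ge A(\ln m)/m$, then $J\le Cm/A$. In that case, over a time $r^{m/2}$, the values of $\alpha$ and $\gamma$ change by factors $1+o(1)$, and $J$ changes by at most $1$.

\begin{lemma}\label{l:jam}
A state on a path is recovering if $\sum_{j\ge J}f_j\ge6\gamma$.
\end{lemma}
\begin{IEEEproof}
Choose $A$ so that $J\le m/100$ whenever $\alpha\ge A(\ln m)/m$. Run freely. We claim that $G>\gamma(\alpha)$ as long as $\alpha$ exceeds this level. By \eqref{e:gam}, $\alpha$ then decreases to that level, and Lemma \ref{l:drain} applies.

Since $f_j'\ge-r^{-j}f_j$, the claim holds until time $r^{J(\alpha(0))}$. Suppose that it first fails at a later time $t$, and put $J'=J(\alpha(t))-1$. Then $r^{J'}\le t$: either $t\ge r^{m/2}$, or $J'\le J(\alpha(0))$.

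For a constant $d_1$ depending only on $r$, and for $j\le J'-d_1$, we have $\Pr\{\tau_0\le r^{J'}\}\ge\frac12$. On this event the product in \eqref{e:rep} is at least $\frac12$ by \eqref{e:gam}, and the inflow is at least $\alpha(t)$. Thus
\[
G(t)\ge(J'-d_1)\alpha/4\ge25\gamma-(d_1+1)\lambda/4>\gamma
\]
if $A_1$ is large. This proves the claim.
\end{IEEEproof}

\subsection{Recovery from the remaining states}
A solution may hover between light operation and a jam, as the congested fixed point does. We show that very little steering ends this.

Let $k=\lfloor m/20\rfloor$. Consider a test packet that attempts at rate $r^{-j}$ in stage $j$ and succeeds with probability $q(t)$. Let $\varphi_j(t)$ be the probability that, starting in stage $j$ at time $t$, it is delivered before it enters stage $2k$. Then
\begin{equation}\label{e:phi}
r^j\varphi_j'=\varphi_j-q-p\varphi_{j+1}\quad(j<2k),\qquad\varphi_{2k}=0 .
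\end{equation}

\begin{lemma}\label{l:hover}
Uniformly over all times and all paths that contain no recovering state, $\alpha\ge1/m$ and
\[
G\le C\ell(\alpha),\quad mf_k=o(\ell(\alpha)),\quad\min_{j\le k}\varphi_j=1-o(1).
\]
\end{lemma}
\begin{IEEEproof}
Lemma \ref{l:drain} holds for every $A$, so $\alpha\ge1/m$ and $m/J\to\infty$ uniformly. Lemma \ref{l:jam} and \eqref{e:apr} give $G\le4\alpha J+6\gamma\le C\ell$.

Fix $t$, and work within distance $r^{m/2}$ of it. For $J<j\le2J$,
\[
\Big(\sum_{i\le j}r^if_i\Big)'\ge a-qG-f_j .
\]
The sum on the left is at most $C\alpha r^{2J}$. By Lemma \ref{l:jam}, the average of $f_j$ over these $j$ is at most $\alpha/10$. Since $J\ge100A_1/\lambda$ is large, $qG$ has average at least $\alpha/4$ on each interval of length $r^{3J}/2$. So $q$ has average at least $c/J$ there.

Replace $q$ by $1$ at distances greater than $r^{m/2}$ from $t$. This changes $f_k(t)$ in \eqref{e:rep}, and $\varphi_j(t)$, by $O(r^{-2m/5})$. For $i\ge3J$, the density of $E_i$ varies by at most a factor $e$ over a length $r^{3J}$. Hence $\E\,p(s\pm E_i)\le1-c/J$ for every $s$. Conditioning on one stage at a time gives
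\begin{align*}
mf_k&\le C\ell\,(m/J)e^{-cm/J}+o(1),\\
1-\varphi_j&\le e^{-cm/J}+o(1)\qquad(j\le k).
\end{align*}
The lemma follows because $m/J\to\infty$.
\end{IEEEproof}

\begin{lemma}\label{l:steer}
Every nonempty compact invariant set $\Omega$ of the free equations contains a state that can be steered to a recovering state at cost at most $Cmr^{-m/10}$.
\end{lemma}
\begin{IEEEproof}
Suppose not. Choose a free path in $\Omega$ that attains the minimum $\alpha_*=\lambda x_*$ of $\alpha$ over $\Omega$ at time $0$. Then $\alpha_*\ge1/m$. Set
\[
h=r^{-m/4},\qquad T=r^{2m/5}.
\]
Let $f^-$, $f$ and $f^+$ agree with this path before time $0$. On $[0,T]$, give them the constant inflows $\alpha_*-h$, $\alpha_*$ and $\alpha_*+h$. Afterwards let them run freely.

On $[0,T]$, all three satisfy $|\alpha-\alpha_*|\le CwT\le h$. They are therefore paths of cost at most $Cmh^2T=Cmr^{-m/10}$. None contains a recovering state, so Lemma \ref{l:hover} applies to each. By comparison, $f^-\le f\le f^+$ on $[0,T]$.

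For $k\le j<m$ we have $f_j(t)\le\sup_{s\le t}f_k(s)$. The minimality of $\alpha_*$ thus gives
\begin{equation}\label{e:mid}
\sum_{k\le j<m}f_j(t)=o(\ell(\alpha_*))\qquad(t\le T).
\end{equation}
In Steps 1 and 2 we prove that the middle path satisfies
\begin{equation}\label{e:gain}
\chi(G)\sum_{j<k}f_j\ge1+\delta/2\quad\text{on }[T/2,T].
\end{equation}

\emph{Step 1: small inflow.} Suppose $\alpha_*\le\alpha_1$, for a small constant $\alpha_1$. Lemma \ref{l:low} gives $G\ge\ell(\alpha_*)/3$, and so $\chi(G)\ge\frac12$. With \eqref{e:mid} and $f_m\le b$, this proves \eqref{e:gain}.

\emph{Step 2: inflow above $\alpha_1$.} Now $G\le C$ at all times up to $T$. Hence $p\le\beta$ and $f_j\le2\lambda\beta^j$ for $j<m$, with a constant $\beta<1$. We first show that, for a small constant $c$,
\begin{equation}\label{e:shift}
G^-(t)\le G((1+s)t)\quad\text{if }0\le s\le ch,\ (1+s)t\le T .
\end{equation}

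Put $F(t)=f((1+s)t)$ for $t\ge0$. Let $H$ solve the linear equations \eqref{e:ode} with $p=p(\sum_jF_j)$, inflow $\alpha_*-h$ and $H(0)=f(0)$. The difference $H-F$ starts at zero and solves the same linear equations with two forcing terms.

The first is an inflow $-h$. It contributes at most $-h(1-e^{-t})$ to $\sum_j(H_j-F_j)$. The second is a term at most $sF_j$ on the right side of equation $j$. By induction, it contributes at most $2\lambda s(j+1)\beta^j(1-e^{-t})$ in each stage $j<m$. In stage $m$ it contributes at most $Cstr^{-m}$. Thus
\[
\sum_j(H_j-F_j)\le(Cs-h)(1-e^{-t})\le0 .
\]
It follows that $H$ is a supersolution of the nonlinear equations for $f^-$. Hence $f^-\le H$, which proves \eqref{e:shift}.

Suppose $G(t_1)<\hat G(x_*)$ for some $t_1\in[T/2,T]$. Varying $s$ in \eqref{e:shift} shows that $G^-<\hat G(x_*)$ on a whole interval ending at $t_1$, of length $L\ge chT/3\to\infty$. By \eqref{e:rep},
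\[
f^-_j(t_1)\le v_j(x_*)+2\lambda\beta^j\Pr\{\tau_0>L\}.
\]
The last terms sum to $o(1)$, and $x^-(t_1)=x_*+o(1)$. So $f^-(t_1)\in\mathcal T$, a contradiction.

Therefore $G\ge\hat G(x_*)$ on $[T/2,T]$. Now \eqref{e:op1}, \eqref{e:mid} and $f_m\le b(1-x)$ give \eqref{e:gain}.

\emph{Step 3: separation of the paths.} Let $\Delta_j=f_j^+-f_j\ge0$, let $\varphi$ belong to $f^+$, and put $V=\sum_{j<2k}r^j\varphi_j\Delta_j$. By \eqref{e:ode} and \eqref{e:phi},
\begin{multline*}
V'=h\varphi_0+\big(q(G)-q(G^+)\big)\sum_{j<2k}\varphi_{j+1}f_j\\
-q(G^+)\sum_{j<2k}\Delta_j .
\end{multline*}
Since $\chi$ is nondecreasing,
\[
q(G)-q(G^+)\ge q(G^+)\chi(G)\sum_{j\le m}\Delta_j .
\]
Together with \eqref{e:gain} and Lemma \ref{l:hover}, this gives $V'\ge h/2$ on $[T/2,T]$. Thus $V(T)\ge r^{3m/20}/4$. But \eqref{e:apr} gives $V\le Cr^{2k}\le Cr^{m/10}$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:safe}}
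\emph{The light region.} By \eqref{e:op2}, we can choose $\bar G>\hat G(1)$ with $S(\bar G)>\lambda$. Write $\bar p=p(\bar G)$ and $\bar q=q(\bar G)$. Fix $\rho$ and $\theta$ with
\[
\max(\bar p,1/r)<\rho<1,\qquad\bar p/\rho<\theta<1 .
\]
For $s\in\{\theta,1\}$, let $\mathcal O_s$ be the relatively open set on which
\[
f_j<\lambda\bar p^{\,j}+s\zeta\rho^j\ \ (j<m),\qquad\bar qf_m<\lambda\bar p^{\,m}+s\zeta\rho^m .
\]
Choose the constant $\zeta>0$ so small that $G<\bar G$ on $\mathcal O_1$. On this set we also have $1-x\le C\rho^m$.

The free solution from a recovering state enters $\mathcal O_\theta$. Indeed, Lemma \ref{l:trap} eventually bounds $p$ by a constant $\beta<1$. So $\limsup f_j\le C\beta^j$ and $\limsup(1-x)=o(1)$. Lemma \ref{l:trap} then gives $G<\bar G$ eventually, and the assertion follows from \eqref{e:ode}.

\emph{Leaving the region.} Consider the Markov chain in $\mathcal O_1$, with $N$ large. Let $Z$ be the one-slot change in the number $n_j$ of stations in stage $j$. Then $|Z|$ is bounded by a sum of independent Bernoulli variables with total mean at most $C\rho^j$. Hence $\E[Z^2e^{|Z|}]\le C\rho^j$.

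If $n_j$ is at or above its bound $\bar n_j$ in $\mathcal O_\theta$, then $\E Z\le-c\rho^j$, because $\theta>\bar p/\rho$. In that case $\E e^{c'Z}\le1$ for a small constant $c'$. So the mean of $\exp(c'(n_j-\bar n_j))$, stopped on exit from $\mathcal O_1$, grows by at most $C$ per slot.

Exit requires $n_j-\bar n_j\ge(1-\theta)\zeta\rho^jW_j\ge cW_0$ for some $j$. From $\mathcal O_\theta$, the probability of exit within $n$ slots is therefore at most $Cmne^{-c_0W_0}$. The constant $c_0>0$ does not depend on $m$.

\emph{Entering the region.} Let $\mathcal U$ be the set of fluid states that can be steered into $\mathcal O_\theta$ at cost less than $c_0/4$. It is open, by continuous dependence on the initial state. By Lemma \ref{l:steer}, it meets the limit set of every free solution. Every free solution therefore enters $\mathcal U$, so $\mathcal U$ is the whole state space. By compactness, finitely many steering functions and time horizons suffice.

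Let $P$ be the law of the chain over such a horizon. Let $Q$ be its law when empty stations receive packets with probability $u(t)\lambda/N$. As $N\to\infty$ with $m$ fixed, the number of stations that change state in a slot has bounded second moment, and the drift converges uniformly to \eqref{e:ode}. The standard mean-field limit \cite{BLB} thus applies. Under $Q$, the state converges in probability to the steered solution, uniformly over the horizon and the initial state.

So the event $\mathcal E$ of reaching $\mathcal O_\theta$ has $Q(\mathcal E)\to1$. Since $u\ln u-u+1\le(u-1)^2$, the relative entropy $D(Q\|P)$ is at most $c_0W_0/4$ for large $N$. The entropy inequality
\[
Q(\mathcal E)\ln\frac1{P(\mathcal E)}\le D(Q\|P)+\ln2
\]
now shows that the mean hitting time of $\mathcal O_\theta$ is at most $e^{c_0W_0/3}$ slots, from every state.

After hitting $\mathcal O_\theta$, the chain stays in $\mathcal O_1$ for $e^{c_0W_0/2}$ slots with probability tending to one. The stationary probability of $\mathcal O_1$ thus tends to one. Since $\Theta_{N,m}=\lambda\E x$, the theorem follows. \hfill$\blacksquare$

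\section{Collapse Analysis}
Now $B$ is arbitrary and $\lambda>\Lambda(b)$. We show that each attempted recovery starts another long jam. We work directly with the Markov chain, taking $m$ large and then $N$ large.

\subsection{Typical runs}
Time is again measured in units of $W_0$ slots. Packets, stations and events are counted in units of $W_0$, so there are $1/w$ stations. As before, $x$ is the empty fraction.

An \emph{event} is a delivery, or an arrival at an empty station. Every HOL packet starts its backoff at an event, and its \emph{age} is the time since then. A station is \emph{parked} if it is full and in stage $m$. A \emph{cohort} consists of the stations that were parked at a given time and have not delivered since. Let $y$ be its fraction of all stations.

We use the following counts. Their conditional means per slot are given up to errors that vanish as $N\to\infty$.
\begin{enumerate}
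\item Deliveries, with mean $S(G)$. We also count separately those in slots with $G>g$, for a constant $g$.
\item Arrivals at empty stations, with mean $\lambda x$.
\item Departures from a cohort, with mean $q(G)y/\omega$.
\item Arrivals at stations with an event in the last $T$ time units of the run, with mean at most $CwT$.
\item Attempts in stage $j+d$ by packets that started backoff in the last $r^j$ time units of the run, with mean at most $Cr^{-d}$.
\end{enumerate}
Fix $K\ge1$. Call a run \emph{$K$-typical} if, on every interval $I$, each count differs from the sum of its conditional means by at most $C\sqrt{K(|I|+K)}$. Only finitely many constants $g,T,j,d$ will be used, with $T,r^j\ge K$. Counts 1) and 2) then give at most $CT$ events in any time $T\ge K$. This justifies the bounds in 4) and 5).

For a constant $\eta>0$ chosen below, and a large constant $D_1=D_1(\eta)$, we also require:
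\begin{itemize}
\item[(P)] If an interval of length $D_1/w$ has at most $\eta/w$ deliveries, then a fraction at least $1-2\eta$ of the stations is parked at its end.
\end{itemize}

From any state, a run of $e^{KW_0/4}$ slots is $K$-typical with probability tending to one as $N\to\infty$. To see this, stop counts 4) and 5) when their mean bounds first fail. All increments then have uniformly bounded conditional exponential moments. The exponential martingale inequality gives failure probability at most $e^{-KW_0}$ for each count and interval.

For (P), a station that makes no delivery ends up parked if two conditions hold. It must receive $B$ arrivals in the first half of the interval, and its waiting times in stages $0,\dots,m-1$ must sum to less than half the interval. These variables can be sampled in advance, independently for each station. For large $D_1$, both conditions hold with probability at least $1-\eta/2$. Hoeffding's inequality gives failure probability $e^{-cN}\le e^{-KW_0}$. A union bound over intervals and cohorts completes the argument.

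\subsection{Contention due to young packets}
\begin{lemma}\label{l:young}
Given constants $K$, $\epsilon>0$ and $g$, there is a constant $T_1$ such that the following hold on $K$-typical runs.

(a) Suppose that
\begin{equation}\label{e:surplus}
\lambda x+byq(G)-S(G)\ge\epsilon
\end{equation}
throughout $[t-T_1,t)$, for a cohort formed by time $t-T_1$ or for $y=0$. Then $G(t)>g$.

(b) Call an event lingering if it occurs in a slot with $G\le g$ and its station remains backlogged for the next $T_1$ time units. An interval $I$ contains at most $\epsilon|I|+C$ lingering events.
\end{lemma}
\begin{IEEEproof}
Let $Y(t,T)$ count the HOL packets of age at most $T$ at time $t$. For any constants $\epsilon'>0$ and $T_0$, we claim that there is a constant $T_1$ such that, for $t\ge T_1$,
\begin{equation}\label{e:scale}
G(t)\le g\ \Longrightarrow\ Y(t,T)\le\epsilon'T\text{ for some }T\in[T_0,T_1].
\end{equation}
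Choose $d$ large and then $j$ large, and suppose $Y(t,r^j)>\epsilon'r^j$. At most $\epsilon'r^j/3$ of these packets have age at most $r^{j-d}$. By count 5), at most $\epsilon'r^j/3$ have passed stage $j+d$. The rest contribute at least $\epsilon'r^{-d}/3$ to $G(t)$. Values of $j$ spaced $d$ apart give disjoint sets of packets. A sufficiently large constant number of such values forces $G(t)>g$, which proves \eqref{e:scale}.

(a) Let $T\in[T_0,T_1]$. Count the packets that arrive at empty stations in $[t-T,t)$, and the $B$ packets of each station that leaves the cohort in that interval. These packets are distinct. By \eqref{e:surplus}, they outnumber all deliveries in the interval by at least $\epsilon T/2$, if $T_0$ is large. Each undelivered one is at a station counted by $Y(t,T)$. Thus $Y(t,T)\ge\epsilon T/(2B)$. Apply \eqref{e:scale} with $\epsilon'<\epsilon/(2B)$.

(b) Take the last slot $t\ge T_1$ in $I$ with $G(t)\le g$, and take $T$ from \eqref{e:scale}. Remove $[t-T,t]$ and repeat. The removed intervals are disjoint, have total length at most $|I|+C$, and cover all lingering events of $I$ after time $T_1$.

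A station with a lingering event in $[t-T,t)$ is counted by $Y(t,T)$. It has at most $B+1$ such events, plus one for each arrival of type 4). Slot $t$ itself has at most $CK\le\epsilon'T$ events. The total is at most $(B+2)\epsilon'|I|+C$, plus the arrivals of type 4). The latter number at most $\epsilon'|I|+C$ for large $m$. Take $\epsilon'$ small.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:collapse}}
Fix $\varepsilon>0$. By \eqref{e:op3}, we can choose $0<\eta<\min(x^\circ,1-x^\circ)/5$ such that \eqref{e:surplus} holds with $\epsilon=c^\circ/2$ whenever
\begin{equation}\label{e:zone}
x\ge x^\circ-4\eta,\qquad y\ge1-x^\circ-\eta .
\end{equation}
Let $\mathcal C$ be the set of states whose parked fraction is at least $1-2\eta$. Let $\xi\in(0,\eta)$ be a small constant. We describe three phases of a $K$-typical run.

\emph{Phase 1: few empty stations.} An interval $I$ on which $x<3\xi$ contains at most
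\begin{equation}\label{e:ph1}
C_1\xi(|I|+1/w)
\end{equation}
deliveries, where $C_1$ depends only on $\lambda$ and $B$. Indeed, choose $g$ with $S(G)\le\xi$ for $G>g$, and apply Lemma \ref{l:young}(b) with $\epsilon=\xi$. At most $3\xi|I|+C$ deliveries have $G>g$ or are lingering.

Each other delivery is followed by the emptying of its station within a constant time. Each emptying accounts for at most $B$ of them, apart from arrivals of type 4). By count 2), there are at most $4\lambda\xi|I|+4\xi/w$ emptyings. This proves \eqref{e:ph1}.

Fix $\xi$ so that $C_1\xi\le\varepsilon$ and $C_1\xi(D_1+1)\le\eta$. Suppose the run starts in $\mathcal C$. When $x\ge3\xi$ first holds, the parked fraction is at least $1-3\eta$. This follows from \eqref{e:ph1} if the phase is shorter than $D_1/w$, and from \eqref{e:ph1} and (P) otherwise.

\emph{Phase 2: attempted recovery.} Choose $g_1$ with $S(G)\le\lambda\xi/2$ for $G\ge g_1$. Take $T_1$ from Lemma \ref{l:young}, with $g=g_1$ and $\epsilon=\min(\lambda\xi,c^\circ)/2$. Say that a \emph{jam begins} at $t$ if $x\ge2\xi$ and $G\ge g_1$ throughout $[t-T_1,t]$.

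Start with $x\ge3\xi$ and a cohort with $y\ge1-3\eta$. We claim that a jam begins within time $D_2/w$, for a constant $D_2$. Suppose not. While $x\ge2\xi$, every interval of length $T_1$ contains a slot with $G<g_1$. Only events increase $G$, each by at most $1/W_0$. So, after the first $T_1$ time units, $G\le g_2=g_1+CT_1$.

By count 3), the cohort then shrinks at a relative rate of at least $wq(g_2)/\omega$, up to negligible errors. Choose $D_2$ so that this brings $y$ down to $1-x^\circ$ within time $(D_2-1)/w$.

Apply Lemma \ref{l:young}(b) with $g=g_2$ and $\epsilon=\xi/(4D_2)$. At any time in the phase, the backlogged stations that have had an event during the phase form a fraction at most $\xi/2$ of all stations. Hence $x\ge2\xi$ persists, and $x\ge1-y-4\eta$.

Once $y$ reaches $1-x^\circ$, condition \eqref{e:zone} holds for a time $c/w>2T_1$. By Lemma \ref{l:young}(a), a jam begins. This proves the claim.

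\emph{Phase 3: the jam.} Fix a constant $D\ge2D_1+1+MD_2/\varepsilon$. By count 2), $x$ needs time at least $1/(3\lambda w)$ to halve, as long as it exceeds a positive constant. So, after a jam begins, $x\ge\xi$ for a time $c/w$. Also $x\ge\xi'$ for a time $D/w$, with a constant $\xi'\in(0,\xi)$.

Lemma \ref{l:young}(a) with $y=0$, applied slot by slot, keeps $G\ge g_1$ during the first of these periods. Choose $g_3$ such that
\[
S(G)\le\min\big(\lambda\xi'/2,\ \eta/(2D_1),\ \varepsilon\big)\quad\text{for }G\ge g_3 .
\]
Apply the lemma again, with $\epsilon=\lambda\xi'/2$ and $g=g_3$. It gives $G\ge g_3$ after a constant time and, slot by slot, until time $D/w$. This period has at most $2\varepsilon D/w$ deliveries. By (P), it ends in $\mathcal C$.

A $K$-typical run from $\mathcal C$ thus repeats the three phases, possibly remaining in Phase 1. Phase 2 has at most $MD_2/w\le\varepsilon D/w$ deliveries. In total, the run has at most $4\varepsilon t+C/w$ deliveries in time $t$.

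\emph{Entering $\mathcal C$.} Use the constants for $K=1$, and start anywhere. On a typical run, within time $D_1/w$, either $x\ge3\xi$ or the chain enters $\mathcal C$, by \eqref{e:ph1} and (P).

Suppose $x\ge3\xi$, and put $A=\lceil2g_1e^{T_1}\rceil$. Consider the event that exactly $A$ empty stations receive a packet in each of the next $W_0$ slots, and that none of them transmits during these slots. It has probability at least $e^{-K_0W_0}$, for a constant $K_0$.

Given this event, with probability tending to one, enough of these stations stay silent to keep $G\ge g_1$ for a further time $T_1$. By the Markov property, the run after the event is also $1$-typical with probability tending to one. A jam then begins and leads to $\mathcal C$. So the mean hitting time of $\mathcal C$ is at most $e^{(K_0+1)W_0}$ slots, from every state.

Finally take $K=4(K_0+2)$. The set $\mathcal C$ does not depend on $K$. After each hit, observe a run of $e^{(K_0+2)W_0}$ slots. It is $K$-typical with probability tending to one, and the time spent between such runs is negligible. Hence $\limsup_N\Theta_{N,m}\le4\varepsilon$ for all large $m$. \hfill$\blacksquare$

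\section{Discussions}
\subsection{The choice of buffer and maximum window}
For $M=1$, we have $\Lambda(b)=1/e$ if $b\le1$, and $\Lambda(b)=be^{-b}$ otherwise. Take $\omega=1$. The limiting safe throughput is then $1/e\approx0.368$ with single-packet buffers. It is at most $0.271$ with buffers of two packets, and at most $0.034$ with buffers of five.

For general $M$, attaining the peak requires $B\le G^*W_m/N$. For $B=1$, this condition is also sufficient.

\subsection{Scaling with the reception capability}
The ratio $S^*/M$ is nondecreasing in $M$ \cite[Theorem 1]{ZZL}. Since $G^*\ge1$, Corollary \ref{c:reg} attains every load below $S^*$, for every $M$, when $\omega\ge1$. In our limit, the regulated network thus inherits this super-linear scaling with all delay moments finite. No tuning of $r$ is needed.

\subsection{Limitations}
For $B\ge2$ we have proved only the upper bound. A success can then put another packet into stage $0$, and the comparison used in Lemma \ref{l:steer} fails. We also do not treat unequal slot lengths or the boundary load.

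The proofs need large $m$ and give no numerical guarantee for standard IEEE 802.11 parameters. Corollary \ref{c:reg} asserts finite delay moments for each large $N$, but no bound uniform in $N$.

\section{Conclusions}
For large networks with equal slots and many stages of memoryless EB, both remedies suggested in \cite{ZLC} make loads above the saturation throughput safe. With single-packet buffers, the exact threshold is $\max_{G\ge N/W_m}S(G)$. A regulator with dummy packets attains it without loss. The threshold is set by whether the channel can absorb the packets released after a jam. Larger buffers release more packets, which gives the upper bound $\max_{G\ge BN/W_m}S(G)$. Whether this bound is attained for $B\ge2$ remains open.

\appendices
\section{Proof of Lemma \ref{l:op}}
(a) Choose $G_1>b$ with $S(G_1)>\lambda$. For $x\in[0,1]$,
\begin{multline*}
\big(G_1-b(1-x)\big)q(G_1)-\lambda x\\
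=x\big(S(G_1)-\lambda\big)+(1-x)(G_1-b)q(G_1),
\end{multline*}
which is positive uniformly in $x$. The function $G\mapsto(G-b(1-x))q(G)$ is largest at the unique root of $\chi(G)(G-b(1-x))=1$. Define $\hat G$ by \eqref{e:op1}. It is continuously differentiable by the implicit function theorem, and it converges uniformly to that root as $\delta\to0$. Hence \eqref{e:op2} holds for small $\delta$.

(b) The function $\Phi(x,G)=b(1-x)+\lambda x/q(G)-G$ is affine in $x$ and convex in $G$. Its maximum over $x\in[0,1]$ is $\max(b-G,\ \lambda/q(G)-G)$. This is positive for every $G$, because $\lambda>\Lambda(b)$, and it tends to infinity with $G$.

By the minimax theorem, some $x^\circ$ satisfies $\inf_G\Phi(x^\circ,G)>0$. Necessarily $x^\circ>0$. The left side of \eqref{e:op3} equals $q(G)\Phi(x^\circ,G)$. It is positive and tends to $\lambda x^\circ$ as $G\to\infty$, so its infimum is positive. It is also Lipschitz in $x^\circ$, uniformly in $G$, so we may take $x^\circ<1$. \hfill$\blacksquare$

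\end{document}
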